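# Closing Heat Dynamics on a Boundary Face Using Corner Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of heat flow that observe only a boundary face treat the unobserved volume as a memory: the current surface temperature is assumed not to determine the future one. We ask when this assumption holds, and show that the answer depends on the angles of the body. If a face of a polyhedron has one dihedral angle that is an irrational multiple of $\pi$, a single snapshot on any patch of that face, taken at any positive time, determines all later snapshots. The medium must be homogeneous near the face and may be rough elsewhere. For Lipschitz media that are homogeneous near the boundary, and for almost every angle, one image of the face determines the entire volumetric state with Hölder stability. In particular, the cube is the only Platonic solid whose faces are not closed. For homogeneous polygons we give a complete classification: a side fails to be closed exactly when its line has a locally finite orbit under the reflections in the sides.

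## 1 Introduction

Many diffusive systems are monitored through only part of their boundary. An infrared camera pointed at a manufactured part, for example, records a two-dimensional image of a three-dimensional temperature field. Before building a predictor for such images, one would like to know whether the current image determines the next.

Tauberschmidt et al. (2026) argue that it generally does not, because heat can leave the observed submanifold and return later. Their Green's Observation Operator (GObO) therefore carries an augmented state. They support the argument by fitting the best linear one-step map to the top face of a cube, where a residual remains.

We ask for which bodies the observed trace really fails to be closed. The homogeneous cube turns out to be exceptional. At an edge with an irrational angle, different angular modes of the temperature appear on the face with different fractional powers of the distance to the edge. They cannot cancel, so the face records all of them. Our main contributions are:

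- We prove that **one irrational edge closes a face**, in every dimension and for every bounded measurable medium beneath a homogeneous cap (Theorem 1).
- We prove **Hölder-stable recovery of the volume from one boundary snapshot** (Theorem 2). The error of one-step recurrences then decays algebraically in the permitted norm of the step operator (Proposition 1).
- We **classify the closed sides of all homogeneous polygons**, including those with only rational angles (Theorem 3).

## 2 Closure on a submanifold needs a precise definition

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a polyhedron, by which we mean a bounded connected Lipschitz domain whose closure is a finite union of simplices. We consider

$$\partial_tu+Au=0,\qquad Au=-\nabla\cdot(\kappa\nabla u)+b\cdot\nabla u,$$

with homogeneous Neumann conditions. As for GObO, $\kappa$ is bounded, measurable, symmetric and uniformly elliptic, and $b$ is bounded, divergence-free and tangent to the boundary. We call the medium *homogeneous* where $\kappa=I$ and $b=0$.

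A *face* $F$ is a connected component of the flat part of $\partial\Omega$. The observation manifold $\Sigma_O$ is a nonempty relatively open subset of a face, and $\mathsf T:H^1(\Omega)\to L^2(\Sigma_O)$ is the trace. Unmarked norms are $L^2$ norms or the associated operator norms.

### 2.1 Hidden initial states do not settle the question

An initial hot spot inside $\Omega$ has zero trace and later warms the surface. It stops being hidden, however, as soon as diffusion begins. What matters is whether a state can still be hidden after it has diffused.

**Definition.** The trace on $\Sigma_O$ is *closed* if, for all $u_0\in L^2(\Omega)$ and $t>0$,

$$\mathsf Te^{-tA}u_0=0\quad\Longrightarrow\quad \mathsf Te^{-t'A}u_0=0\ \text{ for all }t'\ge t.$$

By linearity, this also covers driven systems. If the trace is closed, its future is determined by the present snapshot and by the source from an arbitrarily short time before that snapshot onward.

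### 2.2 The faces of a homogeneous cube are not closed

On $(0,1)^3$, the function $1-\cos(\pi x_3)$ is a sum of two eigenfunctions, so it lies in the range of every $e^{-tA}$. It vanishes on the face $x_3=0$. A time $\tau$ later, its trace is $1-e^{-\pi^2\tau}\ne0$.

### 2.3 One-step models measure closure

Let the source be constant on frames of length $\tau$, and put $E=e^{-\tau A}$. Then $u^{m+1}=Eu^m+Bf^m$, where $B$ maps a surface source to its one-frame response in $H^1(\Omega)$. A one-step model predicts the trace $v^{m+1}=\mathsf Tu^{m+1}$ by

$$Sv^m+B_0f^{m-1}+B_1f^m .$$

With $B_0=\mathsf TEB-S\mathsf TB$ and $B_1=\mathsf TB$, the source terms cancel and the residual is $(\mathsf TE^2-S\mathsf TE)u^{m-1}$. The best worst-case residual under a norm cap $\Lambda$ is therefore

$$\varepsilon(\Lambda)=\inf_{\|S\|\le\Lambda}\|\mathsf TE^2-S\mathsf TE\|.\tag{1}$$

## 3 A primer on edge expansions

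A snapshot $u=e^{-tA}u_0$ satisfies $\|A^lu\|\le(Cl/t)^l\|u_0\|$ for $l\ge1$, because the semigroup is analytic. Hence

$$U(x,y)=\sum_{l\ge0}\frac{y^{2l}}{(2l)!}A^lu(x)\tag{2}$$

converges in the domain of $A$ for every $y$. It satisfies $\partial_y^2U=AU$, $U(\cdot,0)=u$ and $\partial_yU(\cdot,0)=0$. Where the medium is homogeneous, $U$ is harmonic. This lift goes back to Lebeau and Robbiano (1995) and Jerison and Lebeau (1999).

Near an *edge point* of $F$ with dihedral angle $\omega$, the domain is a wedge $\{0<\vartheta<\omega\}$ in cylindrical coordinates $(r,\vartheta,\eta')$, with $F$ at $\vartheta=0$. Put $\nu=\pi/\omega$. If the medium is homogeneous there, then after a dilation

$$u(r,\vartheta,\eta')=\sum_{j\ge0}r^{j\nu}h_j(r^2,\eta')\cos(j\nu\vartheta),\qquad r<1,\ |\eta'|_\infty<1.\tag{3}$$

Each $h_j(\cdot,\eta')$ is holomorphic in the unit disc, with $|h_j|\le C2^{-j\nu}$. Such expansions are classical (Kondrat'ev, 1967). Lemma 1 in the appendix proves the form that we need. The series extends $u$ to an even, $2\omega$-periodic function of $\vartheta\in\mathbb R$.

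## 4 Closure from a single snapshot

### 4.1 One irrational edge closes a face

On the face, (3) reads $u(e^{-s},0,\eta')=f(s)$, where

$$f(\zeta)=\sum_{j\ge0}e^{-j\nu\zeta}h_j(e^{-2\zeta},\eta')$$

is bounded and holomorphic for $\operatorname{Re}\zeta>0$. Since $e^{-2\zeta}$ has period $i\pi$,

$$u(e^{-s},k\pi,\eta')=\tfrac12\big(f(s+ik\pi)+f(s-ik\pi)\big),\qquad k\in\mathbb Z.\tag{4}$$

Thus the face determines the temperature at every angle $k\pi$. If $\omega/\pi$ is irrational, these angles are dense modulo $2\omega$.

**Theorem 1** (Closure at an irrational edge, *informal*). *If the medium is homogeneous near a face that has an irrational dihedral angle, the trace on every patch of that face is closed.*

Appendix A.2 gives the full statement and its proof. No unique continuation property is needed for the rest of the medium.

### 4.2 Hölder stability of the hidden state

For a quantitative result, we exclude angles that are exponentially close to rational ones:

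$$\operatorname{dist}(m\pi/\omega,\mathbb Z)\ge\beta^{-m}\quad\text{for some }\beta>1\text{ and all }m\ge1.\tag{5}$$

By the Borel–Cantelli lemma, this holds for almost every $\omega$.

**Theorem 2** (Recovery from one snapshot, *informal*). *Suppose that $b=0$, that $\kappa$ is Lipschitz and homogeneous near $\partial\Omega$, and that $\Sigma_O$ reaches an edge satisfying (5). Then*

$$\|u(t)\|_{L^2(\Omega)}\le e^{C_0+1/t}\,\|u(t)\|_{L^2(\Sigma_O)}^{\theta}\,\|u_0\|_{L^2(\Omega)}^{1-\theta},\qquad\theta=\frac{t}{t+C_0}.\tag{6}$$

Appendix A.4 gives the full statement and its proof.

### 4.3 Reflection groups decide closure in the plane

Irrational angles are sufficient for closure, but they are not necessary. For a polygon, let $\Gamma$ be the group generated by the reflections in the lines containing its sides, and let $\ell$ be the line containing $\Sigma_O$. A family of lines is *locally finite* if every disc meets only finitely many of them.

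**Theorem 3** (Classification of polygons, *informal*). *A side of a homogeneous polygon fails to be closed if and only if the orbit $\Gamma\ell$ is locally finite.*

The proof, in Appendix A.5, continues the trace holomorphically to the vertices of the unfolded polygon. It shows that a hidden snapshot cannot be singular at any vertex, however far that vertex is from the observed side.

### 4.4 Approximation by one-step recurrences

**Proposition 1** (One-step residual, *informal*). *If the trace is closed, then $\varepsilon(\Lambda)\to0$ as $\Lambda\to\infty$. In the setting of Theorem 2, $0<\varepsilon(\Lambda)\le C\Lambda^{-\tau/C_0}$.*

Appendix A.6 gives the proof. On the homogeneous cube, the residual has a positive floor. In the setting of Theorem 2 it has none, but no bounded step operator is exact. On such bodies an augmented state is useful for conditioning, although the trace is missing no information.

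## 5 Examples

### 5.1 The cube is the only Platonic solid with non-closed faces

| homogeneous solid | $\cos2\omega$ | closed faces |
|---|---|---|
| tetrahedron | $-7/9$ | yes |
| cube | $-1$ | no |
| octahedron | $-7/9$ | yes |
| dodecahedron | $-3/5$ | yes |
| icosahedron | $1/9$ | yes |

The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ (Niven, 1956). Theorem 1 therefore applies to all four solids other than the cube.

So does Theorem 2. Let $p\ge1$ be the integer nearest to $m\pi/\omega$. Then $2\omega|p-m\pi/\omega|\ge|e^{2ip\omega}-1|$. The right side is at least $e^{-Cp}$ by Liouville's inequality, because $e^{2i\omega}$ is algebraic and not a root of unity. This gives (5).

### 5.2 Arbitrarily weak anisotropy closes the cube

Suppose the cube has a cap of constant diffusivity $\kappa^0$, without drift, along the face $x_3=0$. The map $x\mapsto(\kappa^0)^{-1/2}x$ makes the cap homogeneous and produces an edge with

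$$\cos\omega=-\kappa^0_{13}\big/\sqrt{\kappa^0_{11}\kappa^0_{33}}.$$

For almost every $\kappa^0$, the face is therefore closed, whatever lies below the cap. The two-phase benchmark for GObO has an isotropic powder cap. An arbitrarily small perturbation of that cap closes its continuum trace.

### 5.3 Bodies with only rational angles can be closed

The sides of a regular $n$-gon are closed unless $n\in\{3,4,6\}$. Indeed, if one side has a locally finite orbit, then by symmetry all sides do. The translations in $\Gamma$ then form a discrete group, which is nontrivial by Appendix A.5. This group is invariant under rotation by $2\pi/n$, and the crystallographic restriction gives $n\in\{3,4,6\}$. For these three values, all sides lie on a triangular or square grid.

Theorem 3 also decides the lateral faces of right prisms. A snapshot that vanishes on a patch vanishes on the whole face by analyticity, and we can expand it in cosines along the axis. For example, cut an insulated, axis-parallel rectangular channel horizontally through the unit cube, with its roof at an irrational depth $a$. Then $\Gamma$ contains the vertical translations by $2$ and $2a$, so the top face becomes closed.

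## 6 Related Work

**Memory in reduced models.** Eliminating hidden variables produces memory terms (Mori, 1965). GObO represents this memory by an augmented state, whereas the transient Neural Green's Operator uses a one-step recurrence (Melchers et al., 2026). We are not aware of an earlier geometric criterion for closure of a boundary trace.

**Observation at one time.** Spectral inequalities and estimates of the form (6) are known for open observation sets (Jerison and Lebeau, 1999; Phung and Wang, 2013) and for sets of dimension close to $d$ (Burq and Moyano, 2023). For the Dirichlet Laplacian, Green et al. (2024) reach all interior sets of Hausdorff dimension greater than $d-1$. They show that this threshold is sharp in general, and they construct smaller product sets in cubes. Recent boundary results use an additional time or lifting variable (Chen et al., 2026; Li et al., 2026), and Chen et al. note that the fixed-time boundary inequality fails in general. Theorem 2 uses one instant and one flat boundary piece of dimension exactly $d-1$. Arithmetic conditions also govern the observation of a rod from one point over a time interval (Dolecki, 1973).

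**Corners and analytic continuation.** Cao et al. (2020) relate irrational angles to the vanishing order of a single eigenfunction. Separating terms whose exponents differ by nonintegers is also the idea behind the entanglement principle for fractional Laplacians (Feizmohammadi et al., 2024). Our planar proof uses the complex representation of Vekua (1967). Toth and Zelditch (2009) continue the boundary traces of single eigenfunctions to count their zeros. McCartin (2008) and Rowlett et al. (2021) connect trigonometric and globally analytic eigenfunctions to reflection groups. In Theorem 3, global analyticity is a conclusion rather than a hypothesis, and the exceptional class is larger than theirs: it contains the regular hexagon.

## 7 Conclusion

Whether a boundary face hides the volume behind it depends on the geometry of the body. One irrational edge closes a face, and for homogeneous polygons a reflection group decides closure completely. We have not classified faces with only rational edges in dimensions $d\ge3$, apart from the lateral faces of prisms. We also leave open the cube with an isotropic cap over a general two-phase medium, the optimal exponent in (6), and the stability of long rollouts.

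## Overview of the Appendix

- Appendices A.1 and A.2 establish the edge expansion and Theorem 1.
- Appendices A.3 and A.4 prove the stability estimate.
- Appendix A.5 classifies polygons.
- Appendix A.6 treats one-step recurrences.

## A Proofs and Derivations

Solutions of elliptic Neumann problems are understood weakly. We use Caccioppoli's inequality and local boundedness up to a Lipschitz boundary. We also use that eigenvalue counting functions, and the sup norms of normalized Neumann eigenfunctions, grow at most polynomially.

### A.1 Expansion near edges and vertices

Let $K=\{r\vartheta:r>0,\ \vartheta\in Y\}\subset\mathbb R^k$, $k\ge2$, where $Y\subset S^{k-1}$ is a connected Lipschitz domain. Let $\phi_j$ be the orthonormal Neumann eigenfunctions of $Y$, with eigenvalues $\nu_j(\nu_j+k-2)$, $\nu_j\ge0$. For $n\ge1$, put $Z_R=\{r<R,\ |\eta|_\infty<R\}\subset K\times\mathbb R^n$.

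**Lemma 1.** *There are $R,C$ such that every Neumann harmonic function with $|U|\le1$ on $Z_R$ satisfies*

$$U=\sum_jr^{\nu_j}h_j(r^2,\eta)\phi_j(\vartheta)\quad\text{on }Z_1,$$

*where $h_j(\cdot,\eta)$ is holomorphic in the unit disc and $|h_j|\le C2^{-\nu_j}$.*

*Proof.* Derivatives of $U$ in $\eta$ are again Neumann harmonic. Caccioppoli's inequality on $2l$ nested cylinders, followed by local boundedness, gives

$$|\Delta_\eta^lU|\le C(C_1l/R)^{2l}\quad\text{on }\overline{Z_{R/2}},$$

with $0^0=1$. By scaling, $C$ and $C_1$ do not depend on $R$.

Fix $j$, and write $\nu=\nu_j$ and $m=2\nu+k-1\ge1$. The coefficient $U_j=\int_YU\phi_j$ and its $\eta$-derivatives are annihilated by

$$\mathcal L=\partial_r^2+\frac{k-1}r\partial_r-\frac{\nu(\nu+k-2)}{r^2}+\Delta_\eta=r^{\nu}\Big(\partial_r^2+\frac mr\partial_r+\Delta_\eta\Big)r^{-\nu}.$$

For $\varrho^2=r^2+(R/2\pm\eta_i)^2$ we have $\mathcal L(r/\varrho)^\nu=-\nu(\nu+k-1)r^\nu\varrho^{-\nu-2}\le0$. The sum of these $2n$ functions $(r/\varrho)^\nu$ and of $(2r/R)^\nu$ is thus a supersolution. It is at least $1$ where $r=R/2$ or $|\eta|_\infty=R/2$.

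For $\nu>0$, add the solution $\epsilon r^{2-k-\nu}$ to control $r\to0$, apply the maximum principle, and let $\epsilon\to0$. The functions $g_l=r^{-\nu}\Delta_\eta^lU_j$ then satisfy

$$|g_l|\le C(4/R)^{\nu}(C_1l/R)^{2l}\quad\text{for }r,|\eta|_\infty<R/4.$$

For $\nu=0$ this bound is immediate.

For fixed $\eta$ we have $g_l''+(m/r)g_l'=-g_{l+1}$. Boundedness excludes the singular homogeneous solution, so

$$g_l=g_l(0)-\mathcal Ig_{l+1},\qquad\mathcal Ig(r)=\int_0^rs^{-m}\int_0^s\rho^mg(\rho)\,d\rho\,ds.$$

The operator $\mathcal I$ preserves positivity, and $\mathcal I^l1=c_lr^{2l}$ with $0<c_l\le4^{-l}(l!)^{-2}$. Iterating gives $g_0=\sum_l(-1)^lg_l(0)c_lr^{2l}$, where both the $l$th term and the $l$th remainder are bounded by $C(4/R)^\nu(eC_1r/2R)^{2l}$. Taking $R\ge\max(8,eC_1)$ proves the lemma. ∎

Equation (3) is the case $k=2$, applied to the lift (2) with $\eta=(\eta',y)$ and evaluated at $y=0$.

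### A.2 Closure at an irrational edge

**Theorem 1.** *Suppose that $\kappa=I$ and $b=0$ in a neighborhood of $\overline F$, and that $F$ has an edge point with $\omega/\pi\notin\mathbb Q$. Let $\Sigma_O\subset F$ be nonempty and relatively open, and let $u_0\in L^2(\Omega)$. If $\mathsf Te^{-tA}u_0=0$ for one $t>0$, then $e^{-t'A}u_0$ vanishes near $F$ for every $t'>0$.*

*Proof.* Let $u=e^{-tA}u_0$, and let $\Omega_0\subset\Omega$ be the component of the homogeneous neighborhood that is adjacent to $F$. The lift $U$ is harmonic on $\Omega_0\times\mathbb R$ and extends harmonically across $F\times\mathbb R$ by even reflection. Hence $u|_F$ is real-analytic, and it vanishes on all of $F$.

The function $f$ of Section 4.1 therefore vanishes on $(0,\infty)$, and so vanishes identically. By (4), $u(r,k\pi,\eta')=0$ for all $k\in\mathbb Z$. These angles are dense modulo $2\omega$, so $u=0$ in the wedge.

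It follows that $A^lu=(-\Delta)^lu=0$ in the wedge for every $l$, and thus $U=0$ there. By analyticity, $U=0$ on $\Omega_0\times\mathbb R$, which means that $A^lu=0$ on $\Omega_0$ for every $l$. The analytic function $t'\mapsto(e^{-t'A}u_0)|_{\Omega_0}$ thus has zero Taylor series at $t$, and vanishes on $(0,\infty)$. ∎

### A.3 Propagation of smallness into corners

Given $0<\delta\le1$, call a quantity *small* if it is at most $C\delta^c$, with $C,c>0$ independent of $\delta$ and of the solution. We use two facts about solutions bounded by $1$ (Alessandrini et al., 2009).

- **(P)** For a uniformly elliptic divergence-form equation with symmetric Lipschitz coefficients on a connected open set, $L^2$-smallness on a ball implies uniform smallness on every compact subset.
- **(C)** If a function is harmonic near a piece of a smooth hypersurface and its Cauchy data there are small in $L^2$, it is small on a nearby ball.

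The next lemma extends (P) to Neumann edges and vertices.

**Lemma 2.** *Let $G$ be a Lipschitz polyhedral domain, possibly unbounded, and let $O\subset\overline G$ be connected and relatively open. Suppose that near each boundary point in $O$, the domain is congruent to $K\times\mathbb R^n$ for some cone $K\subset\mathbb R^k$ and some $n\ge1$. Let $U$, with $|U|\le1$, be a Neumann solution on $O$ of an equation as in (P) whose coefficient matrix is $I$ near $\partial G$. If $U$ is small on an interior ball, it is small on every compact subset of $O$.*

*Proof.* It suffices to prove smallness near each point. Interior points are covered by (P), and points with $k=1$ by even reflection and (P). For $k\ge2$ we argue by induction on $k$.

We first prove a spectral inequality on the cross-section $Y$ of $K$. Fix a cap $Y_0\Subset Y$ and let $\varphi=\sum_{\nu_j\le N}a_j\phi_j$. With $\mu_j=\nu_j+k/2-1$, put

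$$V=r^{1-k/2}\sum_{\nu_j\le N}a_j\frac{\sinh(\mu_j\log r)}{\mu_j}\phi_j,$$

reading the quotient as $\log r$ if $\mu_j=0$. This function is Neumann harmonic on $\{1/2<r<2\}\subset \overline K$, and has Cauchy data $(0,\varphi)$ at $r=1$. Moreover, $|V|\le Ce^{CN}\|\varphi\|$ and $\|V(3/2,\cdot)\|\ge c\|\varphi\|$.

At each boundary point of this annulus the radial direction splits off, leaving a cone of dimension at most $k-1$. Hence (C) and the induction hypothesis give $\|\varphi\|\le C(e^{CN}\|\varphi\|)^{1-c}\|\varphi\|_{L^2(Y_0)}^c$. Equivalently,

$$\|\varphi\|_{L^2(Y)}\le Ce^{C_2N}\|\varphi\|_{L^2(Y_0)}.$$

Now dilate and expand $U$ by Lemma 1. The terms with $\nu_j>N$ have total size at most $Cr^N$, so

$$\|U(r,\cdot,\eta)\|_{L^2(Y)}\le Ce^{C_2N}\big(\|U(r,\cdot,\eta)\|_{L^2(Y_0)}+r^N\big).$$

Let $r_1=e^{-C_2-1}$, $r\in[r_1/2,r_1]$ and $|\eta|_\infty<1$. The norm on $Y_0$ is small by (P). Choosing $N$ to be a sufficiently small multiple of $\log(1/\delta)$ shows that the left side is small.

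Consequently $(r_1/2)^{\nu_j}h_j(\cdot,\eta)$ is small on $[r_1^2/4,r_1^2]$, uniformly in $j$. It is also bounded in the unit disc, so by the two-constants theorem it is small on $[0,r_1^2]$. For $r\le r_1/2$, each coefficient $r^{\nu_j}h_j$ is therefore both small and at most $C2^{-\nu_j}$. Taking the geometric mean of these bounds and summing over $j$ shows that $U$ is small there. ∎

### A.4 Recovery from one snapshot

**Theorem 2.** *Let $b=0$, and let $\kappa$ be Lipschitz and equal to $I$ near $\partial\Omega$. Suppose that $\Sigma_O$ contains all points of $F$ near an edge point whose angle satisfies (5). Then there is $C_0$ such that (6) holds for all $t>0$ and $u_0\in L^2(\Omega)$. Moreover, every linear combination $u$ of eigenfunctions with eigenvalues at most $\lambda$ satisfies*

$$\|u\|_{L^2(\Omega)}\le e^{C_0(1+\lambda)}\|u\|_{L^2(\Sigma_O)}.\tag{7}$$

*Proof.* Let $u=e^{-tA}u_0\ne0$. Its lift is $U=\cosh(y\sqrt A)u$, so local boundedness gives $|U|\le C_3\|e^{2\sqrt A}u\|$ on $\Omega\times(-1,1)$. Normalize $u$ so that the right side equals $1$, and put $\delta=\|\mathsf Tu\|$. By enlarging $C_3$, we may assume $\delta\le1$. We will prove

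$$\|u\|\le C\exp\big(-c\sqrt{\log(1/\delta)}\big),\tag{8}$$

with constants independent of $t$ and $u_0$. The argument only uses $\|\mathsf Tu\|\le\delta$, so it suffices to treat sufficiently small $\delta>0$.

*Step 1: the angles $k\pi$.* Regard $f$ as a holomorphic function with values in $L^2(\{|\eta'|_\infty<1\})$; for $d=2$ it is scalar. It is bounded, it is Lipschitz on $[1,\infty)$, and $\int_0^\infty\|f(s)\|^2e^{-s}ds\le C\delta^2$. Let $n\ge1$ be an integer with $\delta\le e^{-16n}$. For $1\le s\le16n+1$,

$$\|f(s)\|^3\le C\int_s^{s+1}\|f\|^2\le Ce^{16n}\delta^2\le C\delta.$$

Put $\xi=(\zeta-1)/(16n)$. On the quarter disc $|\xi|<1$, $0<\arg\xi<\pi/2$, consider the bounded harmonic function

$$\chi=1-\tfrac2\pi\arg\xi-\operatorname{Re}\xi.$$

It is at most $1$ on the real side and at most $0$ on the rest of the boundary. Since $\log\|f\|$ is subharmonic, $\|f\|\le C\delta^{\chi/3}$ inside. We have $1-\frac2\pi\arg\xi\ge\frac2\pi\operatorname{Re}\xi/|\xi|$, so $\chi\ge\operatorname{Re}\xi$ for $|\xi|\le1/4$. The lower quarter disc is treated in the same way.

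Fix $s_0\ge2$, to be chosen below, and assume $n\ge2s_0$. Then (4) gives

$$\|u(e^{-s},k\pi,\cdot)\|\le C\delta^{1/(48n)},\qquad s\in[s_0,s_0+1],\ |k|\le n.\tag{9}$$

*Step 2: interpolation.* Let $q=e^{i\pi\nu}$. By (5), $|1-q^m|\ge\beta^{-m}$. Following Hardy and Littlewood (1946), we use the formal identity

$$\sum_{m\ge0}\frac{z^m}{(1-q)\cdots(1-q^m)}=\exp\sum_{m\ge1}\frac{z^m}{m(1-q^m)}.$$

It holds because both sides solve $g(qz)=(1-z)g(z)$ with $g(0)=1$. The right side is majorized coefficientwise by $(1-\beta z)^{-1}$. Hence $P_m=\prod_{i=1}^m|1-q^i|\ge\beta^{-m}$.

The Lagrange polynomial for the node $q^k$ among $q^{-n},\dots,q^n$ is bounded on the unit circle by $4^n/(P_{n+k}P_{n-k})\le(4\beta^2)^n$. The Lebesgue constant is thus at most $\beta_1^n$, where $\beta_1=12\beta^2$.

Apply this to the terms $j\le n$ of (3), which form a Laurent polynomial in $e^{i\nu\vartheta}$. The remaining terms have size at most $Ce^{-n\nu s}$. Using (9), we obtain

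$$\sup_\vartheta\|u(e^{-s},\vartheta,\cdot)\|\le C\beta_1^n\big(\delta^{1/(48n)}+e^{-n\nu s_0}\big).$$

Choose $s_0$ with $e^{\nu s_0}\ge e\beta_1$, and let $n$ be the largest integer with $48n^2\log(e\beta_1)\le\log(1/\delta)$. For small $\delta$, the requirements of Step 1 hold and the right side is at most $Ce^{-n}$.

Thus $\|u\|_{L^2(B_*)}\le Ce^{-n}$ on a fixed ball $B_*$ in the wedge. The Cauchy data of $U$ on $B_*\times\{0\}$ are $(u,0)$. Fact (C) and Lemma 2, with $G=\Omega\times\mathbb R$ and $O=\overline\Omega\times(-1,1)$, give $\|u\|\le Ce^{-cn}$. This is (8).

*Step 3: logarithmic convexity.* Let $N=\log(\|e^{2\sqrt A}u\|/\|u\|)\ge0$. By our normalization, (8) gives $\sqrt{\log(1/\delta)}\le C(1+N)$. Therefore

$$\|u\|\le e^{C_4(1+N^2)}\|\mathsf Tu\|.\tag{10}$$

Set $C_0=8C_4$. For the functions in (7) we have $N\le2\sqrt\lambda$, which proves (7).

In general, let $L=\log(\|u_0\|/\|u\|)\ge0$ and $0<s\le t$. Hölder's inequality for the spectral measure gives $\|e^{sA}u\|\le e^{sL/t}\|u\|$. Since $2\sqrt\lambda\le s\lambda+1/s$, it follows that $N\le1/s+sL/t$. Taking $s=\min(t,\sqrt{t/L})$ gives $N^2\le2/t^2+8L/t$. By (10),

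$$\|u\|^{1+C_0/t}\le e^{C_4+2C_4/t^2}\,\|\mathsf Tu\|\,\|u_0\|^{C_0/t}.$$

Raising this to the power $\theta=t/(t+C_0)$ proves (6). ∎

### A.5 Classification of polygons

**Theorem 3.** *Let $\Omega$ be a homogeneous polygon, possibly with holes.*

1. *If $u=e^{-tA}u_0$, with $t>0$, vanishes on $\Sigma_O$, then $u$ extends to a $\Gamma$-invariant real-analytic function on $\mathbb R^2$.*
2. *If $\Gamma\ell$ is not locally finite, then $\mathsf Te^{-tA}$ is injective for every $t>0$, so the trace is closed.*
3. *If $\Gamma\ell$ is locally finite, the trace is not closed.*

*Proof.* Identify the plane with $\mathbb C$ so that $\ell=\mathbb R$.

*Step 1: unfolding.* Glue two copies of $\overline\Omega$ along their sides, remove the vertices, and let $X$ be the universal cover of the resulting flat surface. Let $\Pi:X\to\overline\Omega$ be the folding map, and call the components of $\Pi^{-1}(\Omega)$ tiles. Let $D:X\to\mathbb C$ be the local isometry that agrees with $\Pi$ on one tile. It makes $X$ a Riemann surface.

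On each tile $D=\gamma\circ\Pi$ for some $\gamma\in\Gamma$. Every $\gamma$ occurs, because crossing a side multiplies $\gamma$ on the right by the reflection in that side. Let $I$ be a lift of the observed side adjacent to the first tile. The exchange of the two copies lifts to an involution $\sigma$ of $X$ that fixes $I$ and satisfies $\Pi\sigma=\Pi$ and $D\sigma=\overline D$.

*Step 2: complexification.* Let $e$ be a normalized eigenfunction with eigenvalue $\lambda$, lifted to $X$. By even reflection, it solves $4\partial\bar\partial e+\lambda e=0$ in the coordinate $\zeta=D$. For $p,q\in X$, Vekua's Riemann function

$$R(\zeta)=J_0\Big(\sqrt{\lambda(\zeta-Dp)(\bar\zeta-Dq)}\Big)$$

solves the same equation. Hence the differential form in

$$\mathcal E(p,q)=e(\sigma q)+\int_{\sigma q}^{p}\big(R\,\partial e\,d\zeta+e\,\bar\partial R\,d\bar\zeta\big)$$

is closed, and $\mathcal E$ is well defined on $X\times X$. It is holomorphic in $p$ because $\bar\partial R=0$ at the upper endpoint, and in $q$ because $R=1$ at the lower endpoint. It satisfies $\mathcal E(p,\sigma p)=e(p)$, and $|\mathcal E|\le Ce^{C\sqrt\lambda}$ on compact sets.

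The eigenfunction coefficients of $u$ are $O(e^{-t\lambda})$. Summing therefore gives a holomorphic function $\mathcal U$ on $X\times X$ with $\mathcal U(p,\sigma p)=u(\Pi p)$.

A holomorphic function is determined by its values on the maximal totally real set $\{q=\sigma p\}$. There $\mathcal U(p,q)$ and $\mathcal U(q,p)$ agree, since $\Pi\sigma=\Pi$. Also, $p\mapsto\mathcal U(p,p)$ vanishes on a segment of $I$. Hence

$$\mathcal U(p,q)=\mathcal U(q,p),\qquad\mathcal U(p,p)=0\qquad\text{for all }p,q\in X.\tag{11}$$

*Step 3: the jump at a vertex.* Fix a vertex $P$. Let $T_0$ be an orientation-preserving similarity with $T_0P=0$ such that (3) holds in the coordinate $re^{i\vartheta}=T_0x$. For $z$ on the logarithmic cover of the punctured unit disc and $|zw|<1$, define

$$\Phi(z,w)=\tfrac12\sum_jz^{j\nu}h_j(zw),\qquad\Psi(z,w)=\tfrac12\sum_j(e^{2\pi ij\nu}-1)z^{j\nu}h_j(zw).$$

Let $\gamma\in\Gamma$ preserve orientation, and put $T=T_0\gamma^{-1}$. Choose a component $W$ of $\Pi^{-1}(\{0<r<1\})$ that meets a tile on which $D=\gamma\Pi$. The coordinate $z=T(Dp)$ identifies $W$ with the logarithmic cover. Put $w=\overline{T(\overline{Dq})}$, which is a holomorphic affine function of $Dq$ and identifies $\sigma W$ with the same cover. Then

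$$\mathcal U(p,q)=\Phi(z,w)+\Phi(w,z)\quad\text{on }W\times\sigma W,$$

because by (3) the two sides agree when $q=\sigma p$.

Let $p^+\in W$ be obtained from $p$ by increasing $\vartheta$ by $2\pi$, so that $Dp^+=Dp$. The term $\Phi(w,z)$ is single-valued in $z$, and therefore

$$\mathcal U(p^+,q)-\mathcal U(p,q)=\Psi(z,w).\tag{12}$$

Choose a connected open set containing $W\cup\sigma W$ on which $D$ is bounded. For small $|z|$, both sides of (12) are holomorphic in $q$ on this set, so (12) holds throughout it.

In particular, we may take $q=p$ and $q=p^+$. These choices give the same right side. By (11), the left sides are $\mathcal U(p^+,p)$ and $-\mathcal U(p^+,p)$. Both must therefore vanish:

$$\Psi(z,w_\gamma+c_\gamma z)=0\quad\text{for small }|z|.\tag{13}$$

Here $w_\gamma+c_\gamma z=\overline{T(\overline{T^{-1}z})}$, so $|w_\gamma|$ is a fixed positive multiple of $\operatorname{dist}(\gamma P,\ell)$.

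*Step 4: the jump vanishes.* Unfolding a billiard trajectory that avoids the vertices and is transverse to $\ell$ produces tiles arbitrarily far from $\ell$. Composing with the reflection in $\ell$ if necessary, we may take the corresponding $\gamma$ to preserve orientation. Thus $w_\gamma$ takes infinitely many values.

Expand each $h_j$ in powers $(zw)^l$, and write $\Psi=\sum_\mu z^\mu Q_\mu(w)$ with $\mu=j\nu+l$. Only finitely many pairs $(j,l)$ lie below any given level, so each $Q_\mu$ is a polynomial. Suppose that $\mu$ is the least exponent with $Q_\mu\ne0$. Dividing (13) by $z^\mu$ and letting $z\to0^+$ gives $Q_\mu(w_\gamma)=0$ for all our $\gamma$. This is impossible, so every $Q_\mu$ vanishes.

Since $\mu$ and $l$ determine $j$, it follows that $h_j=0$ whenever $j\nu\notin\mathbb Z$. Hence (3) is a power series in $z$ and $\bar z$. It extends $u$ analytically to a full disc about $P$, symmetrically with respect to both sides at $P$.

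*Step 5: extension to the plane.* Now $u$ has an analytic germ at every point of $\overline\Omega$. Let $\mathcal G$ consist of these germs and their images under $\Gamma$. Each point of $\overline\Omega$ is the center of a disc on which $u$ extends with all germs in $\mathcal G$. At a side this follows from even reflection. At a vertex it follows from Step 4, because the reflected sectors cover the disc.

By compactness, there is one radius such that every germ in $\mathcal G$ extends to a disc of that radius with all germs in $\mathcal G$. Thus $u$ continues analytically along every path. By the monodromy theorem it extends to $\mathbb R^2$, and by the identity theorem the extension is invariant under each generating reflection. This proves (1).

*Step 6: the dichotomy.* The extension vanishes on every line of $\Gamma\ell$. If infinitely many of these lines meet one disc, a sequence of distinct ones converges to a line. Almost every line in the plane then contains infinitely many zeros of $u$ in a bounded interval. Hence $u=0$, and so $u_0=0$. This proves (2).

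Conversely, let $\Gamma\ell$ be locally finite. Then $\Gamma$ contains no rotation of infinite order, so all angles between sides are rational multiples of $\pi$. The linear parts of $\Gamma$ therefore form a finite group, and the normal subgroup $\Gamma_0$ of translations has finite index. It is nontrivial, since $\Gamma$ is infinite by the unfolding in Step 4.

By local finiteness, the imaginary parts of these translations lie in $a\mathbb Z$ for some $a>0$. The function

$$g(x)=\prod_{\gamma\in\Gamma_0\backslash\Gamma}\sin^2\big(\pi\operatorname{Im}(\gamma x)/a\big)$$

is a nonzero, nonnegative, $\Gamma$-invariant trigonometric polynomial that vanishes on $\ell$. Group its frequencies by length. Each resulting component is $\Gamma$-invariant, and hence satisfies the Neumann condition on every side. So $g$ is a finite sum of eigenfunctions and lies in the range of $e^{-tA}$. Its trace is zero, while $\mathsf Te^{-sA}g$ tends to the positive mean of $g$ as $s\to\infty$. This proves (3). ∎

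### A.6 One-step recurrences

**Proposition 1.** *For every medium and every $\tau>0$, the residual (1) satisfies*

$$\lim_{\Lambda\to\infty}\varepsilon(\Lambda)=\big\|\mathsf TE^2|_{\ker\mathsf TE}\big\|,$$

*which is zero if the trace is closed. Under the assumptions of Theorem 2, $0<\varepsilon(\Lambda)\le C_\tau\Lambda^{-\tau/C_0}$ for all $\Lambda>0$.*

*Proof.* Restricting to $\ker\mathsf TE$ gives the lower bound for the limit. For the upper bound, note that $\mathsf TE$ is compact. Let $P_s$ project onto its right singular vectors with singular values at least $s$, and put $S_s=\mathsf TE^2(\mathsf TEP_s)^\dagger$, where $\dagger$ denotes the pseudoinverse. Then

$$\mathsf TE^2-S_s\mathsf TE=\mathsf TE^2(I-P_s).$$

As $s\to0$, the orthogonal projections $I-P_s$ converge strongly to the projection onto $\ker\mathsf TE$. Since $\mathsf TE^2$ is compact, the products converge in norm. This proves the formula.

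Under the assumptions of Theorem 2, with $\theta=\tau/(\tau+C_0)$,

$$\|\mathsf TE^2w\|\le\|\mathsf TE\|\,\|Ew\|\le C\|\mathsf TEw\|^\theta\|w\|^{1-\theta}.$$

On the range of $I-P_s$ we have $\|\mathsf TEw\|\le s\|w\|$, so the residual is at most $Cs^\theta$. On the range of $P_s$ we have $\|w\|\le\|\mathsf TEw\|/s$, so $\|S_s\|\le Cs^{\theta-1}$. Choosing $s$ with $Cs^{\theta-1}=\Lambda$ gives the upper bound, because $\theta/(1-\theta)=\tau/C_0$.

Finally, suppose that $\varepsilon(\Lambda)=0$. Then $\|\mathsf TEw\|\le\Lambda\|\mathsf Tw\|$ for all $w$ in the range of $E$. This range contains all eigenfunctions and is dense in $H^1(\Omega)$, so the inequality holds on $H^1(\Omega)$. For a nonzero, nonnegative $w\in C_c^\infty(\Omega)$, it gives $\mathsf TEw=0$. But $Ew>0$ on $F$, by even reflection and the strong maximum principle. This is a contradiction. ∎
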